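# The Price of Choosing Tasks in Active Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task policy can be fine-tuned far more cheaply if the right tasks are demonstrated. Which tasks are right depends on the expert, the environment and the training procedure. We determine *how many extra demonstrations it costs not to know them.* Take any fine-tuning procedure on $K$ equally weighted tasks with discrete actions, and give it $m$ demonstrations requested by an optimal rule that knows the expert. We show that an agent with $n$ demonstrations and a simulator matches the resulting log loss up to a factor $1+\tilde O(Km^2/n^2)$, plus a remainder that does not depend on the model. A lower bound shows that this factor is optimal. The price of choosing tasks is therefore $\tilde\Theta(\sqrt K)$, whereas non-adaptive collection pays $\Omega(K)$. For the loss on the worst task, the price is polylogarithmic. Nothing is assumed about the policy class, the learning curves or transfer between tasks. The same law for the average loss holds for Bayesian policies with unknown dynamics and continuous actions, and for Gaussian processes the algorithm runs in polynomial time.

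## 1 Introduction

Pre-trained policies are usually adapted by collecting demonstrations and cloning them. Demonstrations take an expert's time, so their allocation among tasks matters.

Consider a robot that must learn a hundred household chores. Some chores are already mastered and some are too hard to learn within the budget. One of the hard ones may teach a skill that improves all the others, but only after many demonstrations. A designer who knew all this would concentrate the budget. The robot does not know it. It can protect itself by requesting the designer's entire budget for every chore, at a hundred times the cost.

Bagatella et al. (2025) introduced this problem and proposed AMF, which requests the task with the largest one-step information gain. They prove that AMF converges to the expert in a smooth kernel model, assuming that information gains diminish. Their bound does not compare AMF with any other way of choosing tasks. This leaves open the question behind their work: *how close can an agent come to the best possible choice of tasks?*

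We answer it up to logarithmic factors. Our algorithm, Surprise Halving, repeatedly concentrates its requests on the tasks that it predicts worst. It then treats the demonstrations that it did not collect as unknowns to be inferred from the other tasks. Our contributions are:

- We show that $\tilde O(\sqrt K\,m)$ demonstrations match any fine-tuning procedure run on its best $m$ demonstrations, up to a constant factor and a model-independent remainder. For the worst task, $\tilde O(m+K)$ suffice.
- We prove a lower bound that matches the whole trade-off between budget and average loss, for every target distribution.
- We obtain the same trade-off for general Bayesian policies without a simulator. This requires no smoothness, coverage or submodularity.
- We show that neither non-adaptive collection nor one-step information gain attains these guarantees.

## 2 Related Work

**Behavioral Cloning.** Foster et al. (2024) analyze cloning with the log loss on a given distribution of demonstrations. We use the same loss and let the agent choose the distribution.

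**Multi-task Learning.** Multi-distribution learning samples from $K$ sources on demand and competes with the best member of a hypothesis class (Blum et al., 2017; Haghtalab et al., 2022; Zhang et al., 2024). Its sample bounds scale with the dimension of the class, even when a good allocation needs far fewer samples. Harding et al. (2026) give minimax allocations for sources of known composition. Practical methods fit learning curves (Mahmood et al., 2022) or favor sources with high loss (Xie et al., 2023; Albalak et al., 2023).

**Data Selection.** The closest work is that of Bagatella et al. (2025), which builds on Hübotter et al. (2024). Existing comparisons with an optimal design need structure. Golovin and Krause (2011) assume adaptive submodularity. Mussmann (2026) bounds the risk of greedy selection in Bayesian linear regression, with a ratio linear in the largest initial leverage score. Price and Zhou (2023) compete with the optimal active classifier at a factor logarithmic in the size of the hypothesis class. To our knowledge, no earlier guarantee improves on the factor $K$ for arbitrary training procedures or priors.

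We borrow several tools. The elimination schedule is that of Karnin et al. (2013), and Blum et al. (2017) also halve a set of unsolved tasks. Averaging sequential Bayesian predictions is classical (Yang and Barron, 1999). Hopkins et al. (2022) run a learner on guessed labels to generate candidates. Agarwal et al. (2022) define a PAC-Bayes prior by training on synthetic datasets. What is new here is a way of collecting data that makes the cost of guessing the remaining data contract geometrically, together with the resulting sharp trade-off.

## 3 Background

### 3.1 Multi-Task Imitation

There are $K\ge2$ tasks, numbered so that the known target distribution satisfies $\mu_1\le\dots\le\mu_K$. Episodes last $H$ steps, and the state and action spaces are standard Borel. A policy draws each action given the task and the episode so far.

We write $\pi(\tau\mid c)$ for the product of the action probabilities along a trajectory $\tau$, and $P^\pi_c$ for the law of the trajectory. A *mixture* of policies draws one component at the start of the episode. Its likelihoods and trajectory laws are the corresponding averages.

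A demonstration of task $c$ is an independent draw from $P_c=P_c^{\pi^\star}$, where $\pi^\star$ is the expert. The agent requests at most $n$ demonstrations sequentially and outputs a policy $\hat\pi$. Given losses $L_c$ on the tasks, we set $L_\mu=\sum_c\mu_cL_c$. The notation $\tilde O$ and $\tilde\Theta$ hides logarithmic factors.

### 3.2 Competing with the Best Choice of Tasks

**Black-box setting.** The action set $\mathcal A$ is finite and the expert is arbitrary. The agent knows the dynamics, so it can simulate its own policies. It is given a *fine-tuner* $\mathsf F$, which is any measurable map from $K$ lists of demonstrations to a policy. The pre-trained weights are part of $\mathsf F$. If $\mathsf F$ is randomized, we count an independent seed as part of its input. The loss is the cloning objective
$$L_c(\pi)=\mathbb E_{\tau\sim P_c}\big[-\log\pi(\tau\mid c)\big].$$
A *competitor* requests at most $m$ demonstrations and applies $\mathsf F$. It may be adaptive, and it may know the expert. We write $\mathrm{OPT}_m$ for the infimum of $\mathbb E L_\mu$ over competitors, and set $h=H\log|\mathcal A|+\log n$.

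**Bayesian setting.** The expert is drawn from a known prior, which represents the pre-trained model. Actions may be continuous. The dynamics are fixed and unknown, and there is no simulator. The loss is
$$L_c(\pi)=\mathrm{KL}(P_c\,\|\,P^\pi_c),$$
and expectations include the draw of the expert. A competitor knows the dynamics, fixes counts $m_c$ with $\sum_cm_c\le m$, and trains by any method. Again $\mathrm{OPT}_m$ is the infimum of $\mathbb EL_\mu$. This benchmark includes the idealized AMF rule, whose sequence of tasks is deterministic.

The *posterior policy* is the mixture of experts under the current posterior. It can be computed without knowing the dynamics. The *surprise* $X$ of a new demonstration is the sum, over its steps, of the KL divergence from the expert's action distribution to that of the posterior policy.

**Assumption 3.1** (Bayesian setting only). There is an $h\ge1$ such that, given any collected data and any task, the next demonstration satisfies $\mathbb Ee^{X/h}\le e$.

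This holds with $h=H\max\{1,\log|\mathcal A|\}$ for every prior on finite actions. For $p$-dimensional actions with Gaussian noise of variance $\sigma^2$, it holds with $h=H\max\{1,p\log(2+\sigma^{-2})\}$. Here the prior on mean actions may be a normalized Gaussian process, or any prior with values in $[-1,1]^p$ (Lemma D.2).

## 4 Method

Set
$$J=\lceil\log_2n\rceil,\qquad R=\lfloor\log_2K\rfloor+1,\qquad N=\Big\lfloor\frac n{2JR+1}\Big\rfloor,\qquad\lambda=\log(n+1).$$
We assume $N\ge K$ throughout the upper bounds. Before the $t$-th demonstration $(c_t,\tau_t)$, the agent forms a policy $\bar\pi_t$, called the *forecast*. The demonstration then produces a surprise $X_t\ge0$. Both are specified below.

**Algorithm 1** (Surprise Halving)

1. For sweeps $j=1,\dots,J$, make all tasks active. Then, for rounds $i=1,\dots,R$:
   - Let $K_i$ be the number of active tasks, and let $b_i=\lceil N/K_i\rceil$.
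   - Visit the active tasks in decreasing order of index, and request $b_i$ demonstrations of each.
   - Let $S_c$ be the total surprise on task $c$ in this round. The *score* $\hat S_c$ is the conditional expectation of $S_c$ given the data at the end of the round.
   - Keep the $\lfloor K_i/2\rfloor$ tasks with the highest scores, and retire the others.
   - On each retired task, define the *reference policy* $\pi_j$ as the uniform mixture of the $b_i$ forecasts just made for that task.
2. In a final round, request $N$ tasks drawn independently from $\mu$. Output the uniform mixture $\hat\pi$ of these $N$ forecasts.

Each round of a sweep uses between $N$ and $2N$ demonstrations, so the total is at most $n$.

**Bayesian forecasts.** The forecast is the posterior policy, and the surprise is as in Section 3.2. The initial reference $\pi_0$ is the mixture under the prior.

**Black-box forecasts.** Let $\pi_0$ play uniformly at random. Before sweep $j+1$, and before the final round for $j=J$, define a distribution $\nu_j$ over datasets $Z$ as follows. Draw $(m_1,\dots,m_K)$ uniformly from $\{0,\dots,n\}^K$. For each task $c$, take its first $m_c$ real demonstrations. If there are too few, pad the list with independent rollouts of $\pi_j$. Set
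$$\pi_Z=(1-1/n)\,\mathsf F(Z)+(1/n)\,\pi_0 .$$
The forecast is the mixture of the policies $\pi_Z$ under $\nu_j$, reweighted by the likelihood of the earlier demonstrations of the current round. The surprise is $X_t=-\log\bar\pi_t(\tau_t\mid c_t)\in[0,h]$. It is observed, so $\hat S_c=S_c$.

### 4.1 Performance Guarantees

**Theorem 4.1** (Average loss). Let $m\ge1$ and $k\in\{1,\dots,K\}$ satisfy $\mu_k>0$ and $N\ge16\max\{k,R\}\,m$. In both settings,
$$\mathbb E L_\mu(\hat\pi)\le\Big(1+\frac1{k^2\mu_k}\Big)\mathrm{OPT}_m+r,\qquad r=\frac{3K\lambda}N+\frac{7Khm\lambda^2}{N^2}.$$
In the Bayesian setting, the first term of $r$ can be dropped.

The algorithm uses neither $m$ nor $k$, so the bound holds for all admissible pairs at once. For uniform $\mu$, the choice $k=\lceil\sqrt K\rceil$ gives
$$\mathbb EL_\mu(\hat\pi)\le2\,\mathrm{OPT}_m+\tilde O\Big(\frac{\sqrt K+h}m\Big)\quad\text{with}\quad n=\tilde O(\sqrt K\,m+K).$$

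The square root arises as follows. Let $\epsilon$ be the competitor's loss. Let $W$ be the number of nats needed to guess those of its demonstrations that the agent lacks. A round of $N$ demonstrations then yields loss about $\epsilon+W/N$.

The $N/m$ most surprising tasks receive $m$ demonstrations each, so nothing has to be guessed for them. By Markov's inequality, every other task has loss about $K\epsilon m/N$ or less. At most $m$ demonstrations are missing, so $W\lesssim Km^2\epsilon/N$. This reasoning presupposes that the agent already predicts well. The proof in Appendix A removes the circularity by showing that each sweep halves the excess in $W$.

Two further guarantees are proved in Appendix B. Let $\mathrm{OPT}^{\max}_m$ be the infimum of $\mathbb E\max_cL_c$ over competitors.

**Theorem 4.2** (Worst task). In the black-box setting, if $N\ge8m$, then
$$\mathbb E\max_cL_c(\pi_J)\le16\,\mathrm{OPT}^{\max}_m+\frac{27Kh\lambda^2}N .$$

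For a deterministic expert, $E_c(\pi)=\mathbb E_{\tau\sim P_c}[1-\pi(\tau\mid c)]$ is the total variation distance between $P_c$ and $P^\pi_c$. It therefore equals the largest performance gap over all trajectory returns in $[0,1]$. Let $E_\mu=\sum_c\mu_cE_c$, and let $\mathrm{OPT}^{\rm gap}_m$ be the infimum of $\mathbb EE_\mu$ over competitors.

**Theorem 4.3** (Performance gap). In the black-box setting, under the conditions of Theorem 4.1, a modified final round gives
$$\mathbb EE_\mu(\hat\pi)\le\Big(2+\frac h{k^2\mu_k}\Big)\mathrm{OPT}^{\rm gap}_m+2r .$$

### 4.2 Computation

The Bayesian algorithm needs only posterior inference, and it never estimates an occupancy. For a Gaussian process, each surprise is a quadratic function of the expert's mean actions at the visited states. The scores then have closed forms, and the algorithm runs in polynomial time.

The black-box algorithm integrates over synthetic datasets, which may take exponential time. Its guarantees concern the number of demonstrations only.

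## 5 Lower Bounds

We ask whether the guarantees can be improved, and whether simpler rules attain them. Proofs are in Appendix C.

### 5.1 Can any agent do better?

**Theorem 5.1.** Let $1\le k\le K/2$, $\mu_k>0$ and $2\le H\le k+1$, and let $m$ be even and sufficiently large. Consider any agent that requests $n\le km/32$ demonstrations. In each setting, there is an instance with a deterministic expert and $K+1$ actions on which
$$\mathbb EL_\mu(\hat\pi)\ge\Big(1+\frac1{12k^2\mu_k}\Big)\mathrm{OPT}_m+\frac1{12k}.$$
In the black-box setting, there is also such an instance on which
$$\mathbb EE_\mu(\hat\pi)\ge\Big(1+\frac{H-1}{12k^2\mu_k}\Big)\mathrm{OPT}^{\rm gap}_m+\frac1{12k}.$$

The term $1/(12k)$ persists as $m\to\infty$, so a vanishing remainder such as $r$ cannot absorb it. For $R\le k\le K/2$, a budget of $\tilde\Theta(km)$ thus corresponds to the factor $1+\Theta(1/(k^2\mu_k))$.

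For uniform $\mu$, the optimal factor is $1+\tilde\Theta(Km^2/n^2)$. A constant factor in log loss costs $\tilde\Theta(\sqrt K)$ times the competitor's budget. For $H\le K$, a constant factor in the performance gap costs $\tilde\Theta(\sqrt{KH})$ times that budget, as long as this is below $K$.

### 5.2 Do simpler rules suffice?

**Proposition 5.2.** Let $\mu$ be uniform, and let $m=2d$ be sufficiently large.

(a) Suppose an agent chooses $n\le Km/8$ tasks without looking at any demonstration. On some black-box instance with $\mathrm{OPT}_m\le2^{-d}$, its expected loss is at least $1/(4K)$.

(b) There is a Bayesian instance with $\mathrm{OPT}_m\le1/K+2^{-d}$ on which AMF, given exact occupancies and posteriors, has expected loss at least $1/4$ after $\lfloor2^d/(4K)\rfloor$ demonstrations.

The prior in (b) is not Gaussian, so there is no conflict with the convergence theorem of Bagatella et al. (2025).

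## 6 Discussion

Adaptive task selection reduces the price of not knowing the right tasks from $K$ to $\sqrt K$, whatever the model and the pattern of transfer. The remaining $\sqrt K$ has a specific cause. An average loss lets the competitor give up on about $\sqrt K$ tasks, and the one worth demonstrating can hide among them. A worst-task loss does not allow this, and the price becomes polylogarithmic.

The results have limitations. The black-box algorithm is not computationally efficient, and its loss includes the expert's own entropy. The Bayesian guarantee excludes that entropy, but it assumes a correct prior and compares with allocations fixed in advance. The lower bounds use parity functions, so particular families such as Gaussian processes may admit a smaller price. We have not optimized the logarithms or the remainders.

## Appendix A: Guarantees for the average loss

The proof treats both settings together, in four steps:

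- we couple the competitor with the agent, so that they share demonstrations;
- we bound the agent's excess surprise by the cost of guessing the unshared demonstrations;
- we bound the loss of the reference policy by the surprises;
- we combine these bounds into a contraction for the cost of guessing.

### A.1 Coupling

Fix a competitor with budget $m\le N$ and expected loss $\epsilon<\infty$. It suffices to prove each bound with $\epsilon$ in place of the optimum. Note that $N\ge K$ implies $n\ge10$. Hence $\lambda\ge1$ and $h\ge1$. Every round has at most $2N\le n/2$ demonstrations.

Let $D_j$ be the agent's history after sweep $j$, with $D_0$ empty. For the analysis only, run the competitor as follows. Answer its $l$-th request for task $c$ with the $l$-th demonstration of $c$ in $D_j$, if there is one. Otherwise answer with a fresh expert demonstration, called a *ghost*. Given $D_j$ and the expert, the ghosts and the competitor's seeds are independent of the agent's future.

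Let $Z_j$ be the resulting dataset, including any training seed, and let $\pi^\circ_j$ be the competitor's output. Define
$$w_{j,c}=\mathbb E[\text{number of ghosts of task }c\mid D_j],\qquad W_j=\sum_cw_{j,c}\,L_c(\pi_j).$$
Then $\sum_cw_{j,c}\le m$, and $w_{j,c}=0$ if $D_j$ contains at least $m$ demonstrations of $c$. Also $\mathbb EW_0\le mh$. In the Bayesian setting, this last bound follows from Assumption 3.1 and Jensen's inequality.

**Lemma A.1.** The pair $(\pi^\star,Z_j)$ has the same law as when the competitor queries the expert directly. In particular, $\mathbb EL_\mu(\pi^\circ_j)=\epsilon$.

*Proof.* Given the expert, draw an infinite i.i.d. stack of demonstrations for each task. Let the agent and the competitor both read these stacks from the top. The competitor then has its direct law. The agent's choices depend only on entries it has read. Hence, given $D_j$ and the expert, the unread entries are still independent with laws $P_c$. Replacing them with ghosts does not change the law of $(\pi^\star,Z_j)$. ∎

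### A.2 Proof

A *prefix* is an initial segment of one round whose length is known when the round starts. Let $\Delta=K\lambda+1$ in the black-box setting, and $\Delta=0$ in the Bayesian setting.

**Lemma A.2.** Let $\mathcal T$ be a prefix of a round in sweep $j+1$, or of the final round if $j=J$. Then
$$\mathbb E\sum_{t\in\mathcal T}X_t\le\mathbb E\sum_{t\in\mathcal T}L_{c_t}(\pi^\circ_j)+\mathbb EW_j+\Delta .$$

*Proof in the black-box setting.* Condition on $D_j$, and let $\rho$ be the law of $Z_j$. Fix a vector of counts. On datasets with these counts, $\rho$ is at most the product of the laws $P_c$ of the ghosts, because requiring the competitor to end with these counts only removes mass. On the same datasets, $\nu_j$ equals $(n+1)^{-K}$ times the product of the laws $P^{\pi_j}_c$.

The dynamics cancel in the likelihood ratio, so
$$\frac{dP_c}{dP^{\pi_j}_c}(\tau)=\frac{\pi^\star(\tau\mid c)}{\pi_j(\tau\mid c)}\le\frac1{\pi_j(\tau\mid c)}.$$
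Each ghost is requested before it is seen. Therefore
$$\mathrm{KL}(\rho\,\|\,\nu_j)\le K\lambda+\mathbb E\Big[\sum_{\text{ghosts }(c,\tau)}-\log\pi_j(\tau\mid c)\ \Big|\ D_j\Big]=K\lambda+W_j.\tag{1}$$

Let $Y_t=\mathbb E_{Z\sim\rho}[-\log\pi_Z(\tau_t\mid c_t)]\in[0,h]$. The likelihoods of the forecasts telescope. By (1) and the variational inequality (7),
$$\sum_{t\in\mathcal T}X_t=-\log\mathbb E_{Z\sim\nu_j}\prod_{t\in\mathcal T}\pi_Z(\tau_t\mid c_t)\le\sum_{t\in\mathcal T}Y_t+K\lambda+W_j.\tag{2}$$
Since $-\log(1-1/n)\le2/n$, the mean of $Y_t$ given the past and $c_t$ is at most $\mathbb E_{Z\sim\rho}L_{c_t}(\mathsf F(Z))+2/n$. Take expectations in (2), using $|\mathcal T|\le n/2$ and the conditional independence of $Z_j$ from the agent's future. ∎

*Proof in the Bayesian setting.* Let $\mathcal G_t$ be the agent's history just before it sees $\tau_t$, including $c_t$. Put
$$\bar P_t=\mathbb E[P_{c_t}\mid\mathcal G_t],\qquad\tilde P_t=\mathbb E[P_{c_t}\mid\mathcal G_t,Z_j].$$
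By the chain rule for KL divergence, the mean of $X_t$ given $\pi^\star$, $\mathcal G_t$ and $Z_j$ is $\mathrm{KL}(P_{c_t}\|\bar P_t)$. Apply identity (8) twice, first with $Q=\bar P_t$ and then with the trajectory law of $\pi^\circ_j$:
$$\begin{aligned}\mathbb E[X_t\mid\mathcal G_t,Z_j]&=\mathbb E[\mathrm{KL}(P_{c_t}\|\tilde P_t)\mid\mathcal G_t,Z_j]+\mathrm{KL}(\tilde P_t\|\bar P_t)\\&\le\mathbb E[L_{c_t}(\pi_j^\circ)\mid\mathcal G_t,Z_j]+\mathrm{KL}(\tilde P_t\|\bar P_t).\end{aligned}$$
The event $\{t\in\mathcal T\}$ is determined by $\mathcal G_t$, and the last term is nonnegative. It remains to sum that term over all times after $D_j$:
$$\sum_t\mathbb E\,\mathrm{KL}(\tilde P_t\|\bar P_t)=\sum_tI(Z_j;\tau_t\mid\mathcal G_t)\overset{(i)}\le I(Z_j;\pi^\star\mid D_j)\overset{(ii)}\le\mathbb EW_j .$$
Step (i) uses the chain rule and data processing, since $Z_j$ is independent of the agent's future given $(\pi^\star,D_j)$. Step (ii) is (8), with $Q$ the law under which the ghosts are independent rollouts of $\pi_j$. ∎

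**Lemma A.3.** There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le3h\lambda^2$ and the following property. If task $c$ retires in round $i$ of sweep $j$, with total surprise $S_c$ in that round, then
$$L_c(\pi_j)\le\frac{2S_c}{b_i}+\frac{K\Xi}N .$$

*Proof.* Given the expert, the past and $c_t$, the mean of $X_t$ is $L_{c_t}(\bar\pi_t)$. Apply Lemma D.1(a) to the sets of times at which a given task is demonstrated in a given round. There are at most $JRK\le n$ such sets. By convexity, $b_iL_c(\pi_j)$ is at most the sum of the losses of its $b_i$ components. That sum is at most $2S_c+\Xi$. Finally, $1/b_i\le K/N$. ∎

**Lemma A.4.** Under the conditions of Theorem 4.1, for $1\le j\le J$,
$$\mathbb EW_j\le\frac{\mathbb EW_{j-1}+\Delta}2+\frac{16m^2\epsilon}{N\mu_k}+\frac{3Khm\lambda^2}N .$$

*Proof.* Let $M_i$ be the largest score of a task that retires in round $i$ of sweep $j$. Let $\mathcal I=\{i:b_i<m\}$, which is a deterministic set. A task that retires outside $\mathcal I$ has $w_{j,c}=0$. We claim that
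$$\mathbb EW_j\le2m\sum_{i\in\mathcal I}\frac{\mathbb EM_i}{b_i}+\frac{3Khm\lambda^2}N.\tag{3}$$
In the black-box setting, this follows from Lemma A.3, because $S_c=\hat S_c\le M_i$ and $\sum_cw_{j,c}\le m$.

In the Bayesian setting, bound $w_{j,c}$ by the deterministic count $m_c$. The event $A$ that $c$ retires in round $i$ is determined by the data at the end of that round. Hence $\mathbb E[\mathbf 1_AS_c]=\mathbb E[\mathbf 1_A\hat S_c]\le\mathbb EM_i$, and Lemma A.3 again gives (3).

Fix $i\in\mathcal I$. Then $K_i>N/m\ge16k$. More than $K_i/2$ active tasks have score at least $M_i$, and fewer than $K_i/4$ have index below $k$. Thus
$$M_i\le\frac4{K_i}\sum_{c\text{ active},\ c\ge k}\hat S_c .$$
The demonstrations of the active tasks $c\ge k$ form a prefix of the round. Moreover, $\sum_{c\ge k}L_c\le L_\mu/\mu_k$. Scores and surprises have the same expected sum, and $K_ib_i\ge N$. Lemmas A.1 and A.2 therefore give
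$$\frac{\mathbb EM_i}{b_i}\le\frac{4\epsilon}{K_i\mu_k}+\frac4N(\mathbb EW_{j-1}+\Delta).\tag{4}$$

The numbers $K_i$ at least halve from round to round, so $\sum_{i\in\mathcal I}1/K_i\le2m/N$. Insert (4) into (3), and use $|\mathcal I|\le R$ and $8Rm/N\le1/2$. ∎

**Proof of Theorem 4.1.** Iterate Lemma A.4. Since $2^{-J}\mathbb EW_0\le mh/n\le Khm\lambda^2/N$,
$$\frac{\mathbb EW_J+\Delta}N\le\frac{32m^2\epsilon}{N^2\mu_k}+\frac{2\Delta}N+\frac{7Khm\lambda^2}{N^2}.\tag{5}$$
The first term on the right is at most $\epsilon/(8k^2\mu_k)$, and $2\Delta\le3K\lambda$.

In the final round, $c_t\sim\mu$ is independent of $(\pi^\star,\bar\pi_t,Z_J)$. By convexity and Lemmas A.1 and A.2,
$$\mathbb EL_\mu(\hat\pi)\le\frac1N\,\mathbb E\sum_{t\text{ in final round}}X_t\le\epsilon+\frac{\mathbb EW_J+\Delta}N .$$
Together with (5), this proves the theorem. ∎

## Appendix B: Guarantees for the worst task and the performance gap

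**Proof of Theorem 4.2.** Now let $\epsilon$ be the competitor's expected worst-task loss. Put
$$V_j=\max_cL_c(\pi_j),\qquad\bar\epsilon_j=\mathbb E\big[\max_cL_c(\pi^\circ_j)\mid D_j\big].$$
Then $V_0\le h$ and $W_j\le mV_j$. By Lemma A.1, $\mathbb E\bar\epsilon_j=\epsilon$.

Apply Lemma D.1(b) to the variables $Y_t$ of (2), with one set for each round. In round $i$ of sweep $j$, this gives
$$\sum_tX_t\le2K_ib_i\,\bar\epsilon_{j-1}+2+\Xi'+K\lambda+mV_{j-1},\qquad\mathbb E\Xi'\le h\lambda .$$
More than half of the active tasks have score at least $M_i$, so $M_i\le(2/K_i)\sum_tX_t$. Lemma A.3 then yields
$$V_j\le8\bar\epsilon_{j-1}+\frac{4m}NV_{j-1}+\frac{4(2+\Xi'+K\lambda)+K\Xi}N .$$
Take expectations, and use $K\ge2$ and $N\ge8m$:
$$\mathbb EV_j\le8\epsilon+\tfrac12\mathbb EV_{j-1}+\frac{13Kh\lambda^2}N .$$
Iterating gives $\mathbb EV_J\le16\epsilon+h/n+26Kh\lambda^2/N$, which implies the claim. ∎

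**Proof of Theorem 4.3.** Now let $\epsilon$ be the competitor's expected value of $E_\mu$. Write $p=\mathsf F(Z)(\tau\mid c)$. By convexity in $p\in[0,1]$,
$$-\log\pi_Z(\tau\mid c)=-\log\big((1-1/n)p+e^{-h}\big)\le h(1-p)+2/n .$$
So within the sweeps, Lemma A.2 holds with $hE_{c_t}(\pi^\circ_j)$ in place of $L_{c_t}(\pi^\circ_j)$. Lemma A.4 and (5) then hold with $h\epsilon$ in place of $\epsilon$:
$$\frac{\mathbb EW_J+K\lambda}N\le\frac{h\epsilon}{8k^2\mu_k}+r.\tag{6}$$

Modify the final round as follows. Let $x_t(Z)=1-\mathsf F(Z)(\tau_t\mid c_t)$. Forecast with the mixture of the policies $\mathsf F(Z)$ under weights proportional to $\exp(-\sum_{s<t}x_s(Z))\,\nu_J(dZ)$, where the sum runs over the final round.

Since $e^{-x}\le1-x/2$ on $[0,1]$, step $t$ multiplies the total weight by at most $\exp(-\frac12(1-\bar\pi_t(\tau_t\mid c_t)))$. By (1) and (7),
$$\frac12\sum_t\big(1-\bar\pi_t(\tau_t\mid c_t)\big)\le\mathbb E_{Z\sim\rho}\sum_tx_t(Z)+K\lambda+W_J .$$
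The expectation of the left side is $\frac N2\mathbb EE_\mu(\hat\pi)$. The expectation of the first term on the right is $N\epsilon$. Now apply (6). ∎

## Appendix C: Lower bounds

We use two facts about independent uniform vectors in $\mathbb F_2^d$. First, $2d$ of them fail to span with probability at most $2^{-d}$, by a union bound over hyperplanes. Second, the first $\lfloor d/2\rfloor$ of them are linearly dependent with probability at most $\sum_{l<\lfloor d/2\rfloor}2^{l-d}\le2^{-d/2}$.

### C.1 Proof of Theorem 5.1

Set $g=H-1$, $d=gm/2$, $q=g/k\le1$ and $B=\{1,\dots,k\}$. Since $k\le K/2$, we have $\mu(B)\le1/2$. Terms $o(1)$ vanish as $m\to\infty$, uniformly over agents.

**The black-box instance.** The actions are $0,\dots,K$. On task $c$, the expert's first action is $c$.

- After a first action in $B$, the environment shows $g$ independent uniform vectors $u\in\mathbb F_2^d$, one per step.
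- After any other first action, it shows a single such vector with probability $q$, and none otherwise.
- All remaining steps are spent in an absorbing state, where the expert plays $0$.

Draw independently and uniformly a task $c^\star\in B$, a vector $v\in\mathbb F_2^d$, and functions $f_c:\mathbb F_2^d\to\{0,1\}$. On $c^\star$ and on all tasks outside $B$, the expert answers $u$ with $\langle v,u\rangle$. On each *decoy* $c\in B\setminus\{c^\star\}$, it answers with $f_c(u)$. The dynamics do not depend on these draws.

**The competitor.** The fine-tuner always plays the first action and the absorbing state correctly. Suppose it receives demonstrations of a single task, whose vectors span $\mathbb F_2^d$ and have linear labels. It then solves for $v$, and uses $v$ on that task and outside $B$. In all other cases it answers vectors with fair coins.

Let $\ell_0$ be the loss of $g$ fair guesses. This is $g\log2$ for $L$, and $1-2^{-g}$ for $E$. Requesting $c^\star$ a total of $m$ times yields $2d$ vectors. For either loss and large $m$,
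$$\mathrm{OPT}\le\ell_0\,\mu(B\setminus\{c^\star\})+o(1)\le\ell_0k\mu_k.$$

**The agent on decoys.** The agent sees at most $gn\le kd/16$ vectors. With probability $1-o(1)$, the vectors of a test episode are distinct and new. Their labels on a decoy are then independent fair bits. So the agent's expected loss on each decoy is at least $\ell_0-o(1)$.

**The agent outside $B$.** For $c\in B$, consider the vectors shown in demonstrations of $c$ or of tasks outside $B$. Let $\mathcal E_c$ be the event that there are at most $d/2$ of them and that they are linearly independent.

Introduce a null model in which every task has its own uniformly random labeling function. In this model, the expected number of these vectors, averaged over $c\in B$, is at most
$$gn/k+qn=2gn/k\le d/8 .$$
Each vector is uniform given the past. By Markov's inequality and the second fact above, the null probability of $\mathcal E_c$, averaged over $c$, is at least $3/4-o(1)$.

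Every transcript in $\mathcal E_c$ has the same probability in the null model as it has given $c^\star=c$. Indeed, the labels of these linearly independent vectors are independent fair bits in both models, and everything else is generated identically. Hence $\Pr(\mathcal E_{c^\star})\ge3/4-o(1)$.

On this event, a test episode outside $B$ shows a vector outside their span with probability at least $q(1-2^{-d/2})$. The label of that vector is a fair bit given the transcript. It costs at least $1/2$ in expectation under either loss. The tasks outside $B$ have total weight at least $1/2$, so they contribute at least $3q/16-o(1)$.

**Conclusion.** Averaged over instances, the agent's loss exceeds $\mathrm{OPT}$ by at least $3q/16-o(1)$. For large $m$, some instance therefore has excess at least
$$\frac q6=\frac g{12k}+\frac g{12k}.$$
Both claims follow from $g\ge1$, $\mathrm{OPT}_m\le gk\mu_k$ and $\mathrm{OPT}^{\rm gap}_m\le k\mu_k$.

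**The Bayesian instance.** We move the hidden task from the expert into the dynamics. Let $d'=(k+1)d$. The prior draws $\theta$ uniformly from $\mathbb F_2^{d'}$. On every task, the expert answers a vector $x\in\mathbb F_2^{d'}$ with $\langle\theta,x\rangle$. The expert is deterministic, so the KL loss equals the log loss.

The environment is indexed by $c^\star$ and a uniform matrix $G\in\mathbb F_2^{d'\times d}$. It draws the vectors $u$ as before, but hides them. If the first action names a decoy, it shows an independent uniform $x$ in place of each $u$. Otherwise it shows $x=Gu$.

A competitor that knows the dynamics assigns all $m$ demonstrations to $c^\star$. It learns $G^\top\theta$ with probability at least $1-2^{-d}$. The bound on $\mathrm{OPT}$ is unchanged.

In the null model, let every $x$ be independent and uniform. For the analysis, append the hidden vectors $u$ to the transcript, and define $\mathcal E_c$ through them. The matrix $G$ maps linearly independent vectors to independent uniform vectors. So transcripts in $\mathcal E_c$ again have equal probability in the two models.

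A test vector $x$ is uniform and independent of the transcript if it comes from a decoy. The same holds if its $u$ lies outside the span of the vectors defining $\mathcal E_{c^\star}$. Since $gn\le kd/16$, such test vectors are linearly independent modulo the observed ones with probability $1-o(1)$. Their labels are then independent fair bits. The rest of the argument is unchanged, with the average now taken over $(c^\star,G)$. ∎

### C.2 Proof of Proposition 5.2

(a) Let $H=1$, and let the state $u$ be uniform on $\mathbb F_2^d$. Draw a task $c^\star$ and a vector $v$ uniformly. The expert plays $\langle v,u\rangle$ on $c^\star$, and $0$ elsewhere. The fine-tuner plays $0$ on tasks without demonstrations. On the demonstrated task it solves for $v$ if it can, and guesses otherwise. Thus $\mathrm{OPT}_m\le2^{-d}$.

A non-adaptive agent requests $c^\star$ at most $n/K\le d/4$ times on average. With probability at least $1/2$, it does so at most $d/2$ times. Its average loss is therefore at least $\frac1{2K}(1-2^{-d/2})\log2\ge\frac1{4K}$.

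(b) Let $H=1$ and $M=\lfloor2^d/(4K)\rfloor\ge2$. The state $(y,u)$ is uniform on $\{1,\dots,M\}\times\mathbb F_2^d$. The prior draws $f:\{1,\dots,M\}\to\{0,1\}$ and $v\in\mathbb F_2^d$ independently and uniformly. The expert plays $f(y)$ on task 1, and $\langle v,u\rangle$ on all other tasks. Requesting task 2 a total of $2d$ times shows that $\mathrm{OPT}_m\le1/K+2^{-d}$.

AMF maximizes the expected conditional mutual information between the next demonstration and the expert's action at a random target state and task. Suppose that it has so far requested only task 1, and done so $t<M$ times. The criterion for task 1 is
$$\frac{(1-1/M)^t\log2}{KM}\ge\frac{\log2}{4KM}\ge2^{-d}\log2 .$$
The labels $\langle v,u\rangle$ of distinct vectors are pairwise independent. A demonstration of another task is therefore informative only if its vector equals the target vector and the target task is not task 1. Its criterion is strictly below $2^{-d}\log2$.

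So AMF requests task 1 in all of its first $M$ rounds and learns nothing about $v$. Its loss is at least $(1-1/K)(1-2^{-d})\log2\ge1/4$. ∎

## Appendix D: Useful inequalities

We use two standard facts. For $f\ge0$ and probability measures $\rho$ and $\nu$, the variational inequality states that
$$-\log\mathbb E_\nu e^{-f}\le\mathbb E_\rho f+\mathrm{KL}(\rho\,\|\,\nu).\tag{7}$$
For a random probability measure $P$ with mean $\bar P$, and any fixed $Q$,
$$\mathbb E\,\mathrm{KL}(P\,\|\,Q)=\mathbb E\,\mathrm{KL}(P\,\|\,\bar P)+\mathrm{KL}(\bar P\,\|\,Q).\tag{8}$$

**Lemma D.1.** Let $(X_t)$ be an adapted sequence of at most $n$ nonnegative variables, where $n\ge2$. Write $\mathbb E_t$ for expectation given the past. Consider at most $n$ random sets of times $\mathcal T$, each with $\{t\in\mathcal T\}$ determined before time $t$.

(a) Suppose $\mathbb Ee^{X_t/h}\le e$ for all $t$. Then some $\Xi\ge0$ with $\mathbb E\Xi\le3h\lambda^2$ satisfies $\sum_{\mathcal T}\mathbb E_tX_t\le2\sum_{\mathcal T}X_t+\Xi$ for all these sets.

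(b) Suppose $X_t\le h$ for all $t$. Then some $\Xi'\ge0$ with $\mathbb E\Xi'\le h\lambda$ satisfies $\sum_{\mathcal T}X_t\le2\sum_{\mathcal T}\mathbb E_tX_t+\Xi'$ for all these sets.

*Proof.* Suppose at most $n$ variables $U$ each satisfy $\mathbb Ee^{U/a}\le1$. By Jensen's inequality, the positive part of their maximum has mean at most $a\log(1+n)=a\lambda$.

(a) Let $X_t'=\min\{X_t,h\lambda\}$ and $U_{\mathcal T}=\sum_{\mathcal T}(\mathbb E_tX'_t-2X'_t)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E_t\exp\Big(\frac{\mathbb E_tX_t'-2X'_t}{2h\lambda}\Big)\le1 .$$
Iterating gives $\mathbb Ee^{U_{\mathcal T}/(2h\lambda)}\le1$. Set
$$\Xi=\big(\max_{\mathcal T}U_{\mathcal T}\big)_++\sum_t\mathbb E_t(X_t-h\lambda)_+ .$$
This variable satisfies the required inequalities, and its first term has mean at most $2h\lambda^2$. Since $x_+\le e^{x-1}$, each summand of the second term has mean at most $he^{-\lambda}=h/(n+1)$. Hence $\mathbb E\Xi\le2h\lambda^2+h\le3h\lambda^2$.

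(b) Let $U_{\mathcal T}=\sum_{\mathcal T}(X_t-2\mathbb E_tX_t)$. Since $e^x\le1+2x$ on $[0,1]$, the same argument gives $\mathbb Ee^{U_{\mathcal T}/h}\le1$. Take $\Xi'=(\max_{\mathcal T}U_{\mathcal T})_+$. ∎

**Lemma D.2.** Assumption 3.1 holds in the cases listed after it. A Gaussian process is called normalized if its prior covariance at each input is at most the identity.

*Proof.* Condition on everything observed up to one step of a demonstration. Let $\pi^\star(a)$ be the expert's action density there. Its conditional mean $\bar\pi(a)$ is the action density of the posterior policy. Let $\kappa=\mathrm{KL}(\pi^\star\|\bar\pi)$. By Jensen's inequality,
$$\mathbb Ee^\kappa\le\int\frac{\mathbb E[\pi^\star(a)^2]}{\bar\pi(a)}\,da .$$

The right side is at most $\int\sup_{\pi^\star}\pi^\star(a)\,da$. For finite actions, this is at most $|\mathcal A|$. For Gaussian noise with means in $[-1,1]^p$, it is at most $(1+\sigma^{-1})^p$. For a Gaussian process with posterior covariance $V\preceq I$ at this input, a Gaussian integral shows that the right side equals $\det(I+V/\sigma^2)\le(1+\sigma^{-2})^p$.

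In each case $\mathbb Ee^\kappa\le e^{h/H}$, with $h/H\ge1$. Jensen's inequality gives $\mathbb Ee^{H\kappa/h}\le e$. Finally, $X/h$ is the average of $H\kappa/h$ over the $H$ steps, so $\mathbb Ee^{X/h}\le e$ by convexity. ∎
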